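# UNIFORM CONVEXITY AND THE RATE OF ASYMPTOTIC REGULARITY OF NONEXPANSIVE DYNAMICAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive self-mapping, with a fixed point, of a closed convex subset of a Banach space $B$. By a theorem of Baillon and Bruck, $\|x(t)-Tx(t)\|=O(1/\sqrt t)$ along the trajectories of $x'=Tx-x$. We prove that the rate is $o(1/\sqrt t)$ in every uniformly convex space, and we measure the improvement by an integral inequality involving the modulus of convexity. Conversely, if the rate $o(1/\sqrt t)$ holds for all such mappings of $l^2(B)$, then $B$ is uniformly convex. In $L^p(0,1)$, $1<p<\infty$, we determine exactly which nonincreasing functions can bound the residual from below. We also obtain the corresponding upper estimates, with variable steps, for Krasnosel'skii–Mann iterations and for proximal iterations of $m$-accretive operators having a zero.

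2020 *Mathematics Subject Classification*: Primary 47H09, 47J26, 46B20; Secondary 34G20, 47H06.

*Key words and phrases*: Nonexpansive mappings, Clearance functional, Asymptotic regularity, Modulus of convexity, Krasnosel'skii–Mann iterations, Proximal point method, Estimates of convergence rate.

## 1. Introduction and Preliminaries

Let $B$ be a real Banach space of dimension at least two. Its modulus of convexity is

$$\delta_B(\epsilon)=\inf\{1-2^{-1}\|x+y\| : \|x\|\le1,\ \|y\|\le 1,\ \|x-y\|\ge\epsilon\},\qquad 0\le\epsilon\le2 .$$

This function is nondecreasing, continuous on $[0,2)$, and at most $\epsilon/2$. The space is uniformly convex when $\delta_B(\epsilon)>0$ for all $\epsilon>0$. In $l^p$, $L^p$ and $W^p_m$ with $1<p<\infty$, one has $\delta_B(\epsilon)\ge c_p\epsilon^{\max\{p,2\}}$ with $c_p>0$ (see [14]).

We shall use the modulus in the following form. If $\|x\|,\|y\|\le r\le R$ and $R>0$, then

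$$R\,\delta_B\Big(\frac{\|x-y\|}{R}\Big)\le r-\Big\|\frac{x+y}{2}\Big\|. \tag{1.1}$$

To see this, translate both points by a vector of length $R-r$ in the direction of $x+y$ (in any direction if $x+y=0$).

Let $G\subseteq B$ be closed and convex, and let $T:G\to G$ be nonexpansive with a fixed point $x^*$. Following Alber and Yao [1], we call $F=I-T$ the clearance operator and $\|Fx\|$ the clearance functional. We consider the dynamical system

$$\frac{dx(t)}{dt}=-Fx(t),\qquad t\ge0,\quad x(0)=x_0\in G, \tag{1.2}$$

and the Krasnosel'skii–Mann iterations

$$x_n=(1-\alpha_n)x_{n-1}+\alpha_nTx_{n-1},\qquad \alpha_n\in[0,1],\quad n\ge1. \tag{1.3}$$

For (1.3), the part of time is played by $\tau_n=\sum_{k=1}^n\alpha_k(1-\alpha_k)$.

There are two known ways to estimate the clearance functional. The first applies uniform convexity at each step. It goes back to Groetsch [10] (see also [12]) and gives

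$$2\tau_nR\,\delta_B\Big(\frac{\|Fx_n\|}{R}\Big)\le\|x_0-x^*\|-\|x_n-x^*\|,\qquad R\ge\|x_0-x^*\|. \tag{1.4}$$

When $\delta_B$ is of quadratic order, this leads to the rates $o(1/\sqrt{\tau_n})$ and $o(1/\sqrt t)$. For Hilbert spaces see [8] and [3], and [9] for further quantitative results. In $L^p$ with $p>2$, however, (1.4) gives only the exponent $1/p$.

The second way uses no geometry. Baillon and Bruck [2] obtained the rate $O(1/\sqrt t)$ for (1.2), and its analogue for constant steps, in every Banach space. Cominetti, Soto and Vaisman [7] proved for arbitrary steps that

$$\|Fx_n\|\le\frac{2\|x_0-x^*\|}{\sqrt{\pi\tau_n}}. \tag{1.5}$$

Sharpness over the class of all normed spaces is studied in [4], and more general Mann schemes in [13].

Alber and Yao [1, Section 3] treated (1.2) in uniformly convex spaces by the first way. They pointed out that their estimate is much weaker than that of [2]. This raises the question whether uniform convexity improves the Baillon–Bruck rate at all when the modulus is not quadratic, and by how much.

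In Section 2 we answer it by the inequality

$$R\,\delta_B\Big(\frac{\sqrt{\tau_n}\,\|Fx_n\|}{5R}\Big)\le\|x_0-x^*\|-\|x_n-x^*\|,\qquad \tau_n\ge\tfrac12 .$$

Unlike (1.4), it has the factor $\sqrt{\tau_n}$ inside the modulus. The new step is Lemma 2.4. We run the recursion of [2, 7] on points of $G$ rather than on distances, and obtain a point lying almost between $x^*$ and each of two different iterates.

In Section 3 we deduce the rate $o(1/\sqrt t)$ for (1.2) in every uniformly convex space, together with an integral estimate. In $L^p(0,1)$ this estimate characterizes the attainable lower bounds.

In Section 4 we show that, for every $B$, the function $\delta_B$ in the integral estimate cannot be improved in $l^2(B)$. This characterizes uniform convexity, and uniform convexity of a given power type, by convergence rates. The integral estimate resembles the Littlewood–Paley–Stein inequalities for linear diffusion semigroups [15]. Those depend only on the isomorphism class of the space, whereas ours depends on the norm itself.

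In Section 5 we treat the proximal point method for $m$-accretive operators.

## 2. Krasnosel'skii–Mann Iterations for Fixed Point Problems

Let $B$ be arbitrary, and let $G$, $T$, $x^*$ be as above. For the sequence (1.3) put

$$r_n=\|x_n-x^*\|,\qquad s_n=\alpha_1+\dots+\alpha_n,\qquad s_0=\tau_0=0,$$

and fix $R>0$ with $R\ge r_0$. The sequence $r_n$ is nonincreasing. So is $\|Fx_n\|$, since

$$\|Fx_n\|\le\|x_n-Tx_{n-1}\|+\|x_n-x_{n-1}\|=\|Fx_{n-1}\|.$$

**Theorem 2.1.** *The following assertions hold:*

(i) *if $\tau_n\ge1/2$, then*

$$R\,\delta_B\Big(\frac{\sqrt{\tau_n}\,\|Fx_n\|}{5R}\Big)\le r_0-r_n; \tag{2.1}$$

(ii) *one has*

$$\sum_{n:\ \tau_n\ge2}\frac{\alpha_n(1-\alpha_n)}{\tau_n}\,\delta_B\Big(\frac{\sqrt{\tau_n}\,\|Fx_n\|}{8R}\Big)\le1;$$

(iii) *if $B$ is uniformly convex and $\tau_n\to\infty$, then $\sqrt{\tau_n}\,\|Fx_n\|\to0$.*

We need some notation and three lemmas. Put $\alpha_0=1$, $y_0=x_0$, $y_j=Tx_{j-1}$ for $j\ge1$, and

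$$\beta_{mn}=\prod_{k=m+1}^n(1-\alpha_k),\qquad \pi_j^n=\alpha_j\beta_{jn}.$$

Iterating (1.3), we get for $0\le m\le n$

$$x_m=\sum_{i=0}^m\pi_i^my_i,\qquad x_n=\beta_{mn}x_m+\sum_{j=m+1}^n\pi_j^ny_j, \tag{2.2}$$

and both are convex combinations. For an array $w_{ij}$ of numbers or vectors, write

$$\Sigma_{mn}[w_{ij}]=\sum_{i=0}^m\sum_{j=m+1}^n\pi_i^m\pi_j^n\,w_{ij}.$$

The weights here add up to $1-\beta_{mn}$. Therefore

$$x_m=\beta_{mn}x_m+\Sigma_{mn}[y_i],\qquad x_n=\beta_{mn}x_m+\Sigma_{mn}[y_j]. \tag{2.3}$$

As in [2, 7], define $c_{mn}\in[0,1]$ by induction on $m$:

$$c_{-1,n}=1,\qquad c_{mn}=\Sigma_{mn}[c_{i-1,j-1}],\qquad 0\le m\le n. \tag{2.4}$$

For $n=m+1$, the next lemma is the principal estimate of [7]. We include a short proof for all $n$.

**Lemma 2.2.** *If $m\le n$ and $\tau_m>0$, then $c_{mn}\le(s_n-s_m)/\sqrt{\pi\tau_m}$.*

*Proof.* The numbers $\varphi_n(\xi)=\prod_{k=1}^n(1-\alpha_k+\alpha_ke^{\mathrm i\xi})$ are the iterates (1.3) for multiplication by $e^{\mathrm i\xi}$ in $\mathbb C$, started at $1$. Put $\eta_0=1$ and $\eta_j=e^{\mathrm i\xi}\varphi_{j-1}$. By (2.2),

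$$\operatorname{Im}(\bar\varphi_m\varphi_n)=\Sigma_{mn}[\operatorname{Im}(\bar\eta_i\eta_j)].$$

For $i\ge1$ we have $\bar\eta_i\eta_j=\bar\varphi_{i-1}\varphi_{j-1}$. For $i=0$ the term is a convex combination of the functions $\sin k\xi$ with $k\ge1$. Since $\int_0^\pi\sin k\xi\,\cot(\xi/2)\,d\xi=\pi$ for every $k\ge1$, comparison with (2.4) gives

$$c_{mn}=\frac1\pi\int_0^\pi\operatorname{Im}(\bar\varphi_m\varphi_n)\cot\frac\xi2\,d\xi .$$

Now $\varphi_n=\varphi_m\sum_{k\ge0}p_ke^{\mathrm ik\xi}$, where $p_k\ge0$ and $\sum kp_k=s_n-s_m$. Moreover, $|\sin k\xi|\le k\sin\xi$ on $[0,\pi]$, and

$$|\varphi_m|^2=\prod_{k=1}^m\Big(1-4\alpha_k(1-\alpha_k)\sin^2\frac\xi2\Big)\le e^{-4\tau_m\sin^2(\xi/2)}.$$

The substitution $u=\sin(\xi/2)$ yields

$$c_{mn}\le\frac{s_n-s_m}{\pi}\int_0^\pi2\cos^2\frac\xi2\;e^{-4\tau_m\sin^2(\xi/2)}d\xi\le\frac{4(s_n-s_m)}\pi\int_0^\infty e^{-4\tau_mu^2}du=\frac{s_n-s_m}{\sqrt{\pi\tau_m}}.\qquad∎$$

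**Lemma 2.3.** *Let $a,b\ge0$ and $\tau_n>0$. If $\|x_0-Tx_j\|\le a+bs_j$ for $0\le j\le n$, then*

$$\|Fx_n\|\le\frac a{\sqrt{\pi\tau_n}}+b .$$

*Proof.* We may take $\alpha_{n+1}=1$, so that $x_{n+1}=Tx_n$. Put $s_{-1}=-1$. The numbers $s_k$, $k\ge0$, are the iterates (1.3) for the mapping $u\mapsto u+1$ of $\mathbb R$. Hence (2.3) gives both

$$s_l-s_m=\Sigma_{ml}[s_{j-1}-s_{i-1}]\qquad\text{and}\qquad\|x_l-x_m\|\le\Sigma_{ml}[\|y_j-y_i\|].$$

It follows by induction on $m$ that

$$\|x_l-x_m\|\le ac_{ml}+b(s_l-s_m),\qquad 0\le m\le l\le n+1 .$$

Indeed, the terms with $i=0$ are covered by the hypothesis, and the other terms by $\|y_j-y_i\|\le\|x_{j-1}-x_{i-1}\|$. Take $m=n$, $l=n+1$, and apply Lemma 2.2. ∎

The choice $a=2r_0$, $b=0$ gives (1.5).

**Lemma 2.4.** *For $0\le m\le n$ there is a point $z_{mn}\in G$ such that*

$$\|z_{mn}-x^*\|\le(1-c_{mn})r_0,\qquad\|z_{mn}-x_m\|\le c_{mn}r_0,\qquad\|z_{mn}-x_n\|\le c_{mn}r_0. \tag{2.5}$$

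*Consequently, if $c_{mn}\le1/2$, then*

$$R\,\delta_B\Big(\frac{\|x_m-x_n\|}R\Big)\le r_0-r_n. \tag{2.6}$$

*Proof.* After a translation, $x^*=0$. Define

$$z_{-1,n}=0,\qquad z_{mn}=\beta_{mn}x_m+\Sigma_{mn}[Tz_{i-1,j-1}].$$

Each $z_{mn}$ is a convex combination of points of $G$, so the definition is legitimate. We prove (2.5) by induction on $m$. First,

$$\|z_{mn}\|\le\beta_{mn}r_0+\Sigma_{mn}[(1-c_{i-1,j-1})r_0]=(1-c_{mn})r_0 .$$

Next, by (2.3),

$$x_m-z_{mn}=\Sigma_{mn}[y_i-Tz_{i-1,j-1}],\qquad x_n-z_{mn}=\Sigma_{mn}[y_j-Tz_{i-1,j-1}].$$

Both expressions in brackets have norm at most $c_{i-1,j-1}r_0$. For $i=0$ this holds because $\|y_k\|\le r_0$ for all $k$. For $i\ge1$ it follows from nonexpansiveness and the induction hypothesis. Now (2.4) gives (2.5).

Suppose that $c=c_{mn}\le1/2$, and put $u=z_{mn}/(1-c)$. Then $\|u\|\le r_0$. Choose $x\in\{x_m,x_n\}$ with $2\|x-u\|\ge\|x_m-x_n\|$. We have

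$$\|2x-u\|=\|2(x-z_{mn})+(1-2c)u\|\le r_0 .$$

The points $u$ and $2x-u$ are at distance $2\|x-u\|$, and their midpoint $x$ has norm at least $r_n$. Thus (1.1) gives (2.6). ∎

*Proof of Theorem 2.1.* Again let $x^*=0$. Fix $n$, write $\tau=\tau_n$, and call $d\in[0,2R]$ *admissible* if $R\delta_B(d/R)\le r_0-r_n$. Any nonnegative number below an admissible one is admissible.

The point $x_k$ is a convex combination of one of the points $x_{k-1}$, $Tx_{k-1}$ and of their midpoint. The midpoint has weight $2\min\{\alpha_k,1-\alpha_k\}$. By (1.1),

$$r_{k-1}-r_k\ge2\alpha_k(1-\alpha_k)R\,\delta_B(\|Fx_{k-1}\|/R),$$

and summation gives (1.4). Hence $\|Fx_m\|$ is admissible whenever $m\le n$ and $\tau_m\ge1/2$. This proves (i) for $\tau\le25$.

Let $\tau>25$, and put $H=0.6\sqrt\tau>3$. The increments of $\tau_k$ are at most $1/4$, so there is $m<n$ with $|\tau_m-\tau/2|\le1/8$. Both $\tau_m$ and $\tau-\tau_m$ exceed $0.49\tau$, whence

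$$\sqrt{\pi\tau_m}\ge2H,\qquad\sqrt{\pi(\tau-\tau_m)}\ge2H. \tag{2.7}$$

Let $d$ be the largest of $\|Fx_m\|$ and the numbers $\|x_i-x_j\|$ with $m\le i\le j\le n$ and $s_j-s_i\le H$. For these pairs, Lemma 2.2 and (2.7) give $c_{ij}\le1/2$. By Lemma 2.4, $d$ is admissible.

Given $j\in[m,n]$, divide the index interval $[m,j]$ successively into maximal pieces over which $s_k$ increases by at most $H$. Over every piece except the last, it increases by more than $H-1>H/2$. There are therefore at most $1+2(s_j-s_m)/H$ pieces. Since $\|Fx_j\|\le d$, we obtain

$$\|x_m-Tx_j\|\le2d+\frac{2d}H(s_j-s_m),\qquad m\le j\le n .$$

Apply Lemma 2.3 to the iterations started at $x_m$. By (2.7),

$$\|Fx_n\|\le\frac{2d}{2H}+\frac{2d}H=\frac{5d}{\sqrt\tau}.$$

So $\sqrt\tau\|Fx_n\|/5$ is admissible, and (i) is proved.

For $\tau_n\ge2$, let $m(n)$ be the largest index with $\tau_{m(n)}\le\tau_n/2$. Apply (i) to the iterations started at $x_{m(n)}$. Since $5\sqrt2<8$,

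$$R\,\delta_B\Big(\frac{\sqrt{\tau_n}\,\|Fx_n\|}{8R}\Big)\le r_{m(n)}-r_n=\sum_{k=m(n)+1}^n(r_{k-1}-r_k). \tag{2.8}$$

Multiply by $(\tau_n-\tau_{n-1})/\tau_n$ and sum over $n$. A fixed difference $r_{k-1}-r_k$ occurs only when $n\ge k$ and $\tau_n<2\tau_k$. The index $n=k$ contributes at most $1/8$ to its coefficient, and the indices $n>k$ together at most $\ln2$. As $1/8+\ln2<1$, assertion (ii) follows.

If $\tau_n\to\infty$, then $m(n)\to\infty$, and the right-hand side of (2.8) tends to zero. This proves (iii). ∎

## 3. Convergence Rate of the Clearance Dynamical System

We keep the assumptions of Section 2. The system (1.2) has a unique global solution in $G$. It is obtained by applying the contraction principle, on bounded time intervals, to

$$x(t)=e^{-t}x_0+\int_0^te^{u-t}Tx(u)\,du .$$

The system $x'=-\lambda(t)Fx$ of [1] reduces to (1.2) when $\int_{t_0}^t\lambda(u)\,du$ is taken as the new time. Put $r(t)=\|x(t)-x^*\|$, and let $R>0$, $R\ge r(0)$.

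**Theorem 3.1.** *The functions $r(t)$ and $\|Fx(t)\|$ are nonincreasing, and the following assertions hold:*

(i) *for $t\ge1$,*

$$R\,\delta_B\Big(\frac{\sqrt t\,\|Fx(t)\|}{5R}\Big)\le r(0)-r(t);$$

(ii) *one has*

$$\int_2^\infty\delta_B\Big(\frac{\sqrt t\,\|Fx(t)\|}{8R}\Big)\frac{dt}t\le\ln2; \tag{3.1}$$

(iii) *if $B$ is uniformly convex, then $\sqrt t\,\|x(t)-Tx(t)\|\to0$ as $t\to\infty$.*

*Proof.* Fix $t$ and perform $n>t$ steps of (1.3) with $\alpha_k=t/n$. This is Euler's method for (1.2). Its local error is $O(n^{-2})$, and each step is nonexpansive. Hence the last iterate tends to $x(t)$, while $\tau_n=t(1-t/n)\to t$. The monotonicity assertions and (1.5) pass to the limit.

By (1.5), the argument of $\delta_B$ in (2.1) is less than $1$. Continuity of $\delta_B$ now gives (i).

Applying (i) on $[t/2,t]$, we get

$$R\,\delta_B\Big(\frac{\sqrt t\,\|Fx(t)\|}{8R}\Big)\le r(t/2)-r(t),\qquad t\ge2 .$$

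The right-hand side tends to zero, which proves (iii). Finally, (ii) follows from

$$\int_2^L\big(r(t/2)-r(t)\big)\frac{dt}t=\int_1^2r(t)\frac{dt}t-\int_{L/2}^Lr(t)\frac{dt}t\le R\ln2 .\qquad∎$$

**Remark 3.2.** If $B$ is uniformly convex and $0<\epsilon\le2$, then by (3.1) the set of $t\ge2$ for which $\|Fx(t)\|\ge8R\epsilon/\sqrt t$ has measure at most $\ln2/\delta_B(\epsilon)$ with respect to $dt/t$. This bound does not depend on $T$, $G$ or $x_0$.

For the classical spaces we obtain the following result.

**Theorem 3.3.** *Let $1<p<\infty$ and $q=\max\{p,2\}$.*

(i) *In $l^p$, $L^p$ and $W^p_m$,*

$$\int_0^\infty t^{q/2-1}\|x(t)-Tx(t)\|^q\,dt\le C_p\|x_0-x^*\|^q .$$

(ii) *Let $\phi:[1,\infty)\to[0,\infty)$ be nonincreasing. There exist a closed convex set $G\subseteq L^p(0,1)$, a nonexpansive $T:G\to G$ with a fixed point, and a trajectory of* (1.2) *with $\|Fx(t)\|\ge\phi(t)$ for all $t\ge1$ if and only if*

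$$\int_1^\infty t^{q/2-1}\phi(t)^q\,dt<\infty .$$

*Proof.* Assertion (i) is trivial if $r(0)=0$. Otherwise take $R=r(0)$, and use (3.1) together with $\|Fx(t)\|\le2R$ on $[0,2]$. This also gives the necessity in (ii).

For the sufficiency, let $S$ be the shift on $l^q(\mathbb Z)$ and put $M_t=(I-S)e^{t(S-I)}$. The spectrum of the complexification of $M_t$ contains the numbers $(1-e^{\mathrm i\xi})\exp(t(e^{\mathrm i\xi}-1))$. For $t\ge1$ and $|1-e^{\mathrm i\xi}|=t^{-1/2}$, such a number has modulus $(et)^{-1/2}$. Thus the real operator has norm at least $\frac12(et)^{-1/2}$, and there are unit vectors $e_k$, $k\ge0$, with

$$\|M_{2^{k+1}}e_k\|\ge2^{-k/2}/6 .$$

The hypothesis on $\phi$ implies that $a_k=2^{k/2}\phi(2^k)$ belongs to $l^q$. Let $T$ act as $S$ on each summand of the $l^q$-sum of countably many copies of $l^q(\mathbb Z)$, and take $x_0=(6a_ke_k)_{k\ge0}$. For $2^k\le t\le2^{k+1}$,

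$$\|Fx(t)\|\ge\|Fx(2^{k+1})\|\ge\phi(2^k)\ge\phi(t).$$

This sum is isometric to $l^q$, and hence to a closed subspace $G$ of $L^p(0,1)$. Such a subspace is spanned by disjointly supported functions if $p\ge2$, and by independent Gaussian variables if $p<2$. ∎

## 4. Characterization of Uniformly Convex Spaces

Let $l^2(B)$ be the space of square summable $B$-valued sequences. By the Figiel–Pisier theorem [14, Theorem 1.e.9], there are constants $c_1,c_2\in(0,1]$ such that

$$c_1\delta_B(c_2\epsilon)\le\delta_{l^2(B)}(\epsilon)\le\delta_B(\epsilon). \tag{4.1}$$

Consider a trajectory in $l^2(B)$ and times $t_1\ge1$, $t_{k+1}\ge2t_k$. Theorem 3.1(i), applied on the intervals $[t_k,t_{k+1}]$, shows that $\sum_k\delta_B(c\sqrt{t_k}\|Fx(t_k)\|)<\infty$ for some $c>0$. The next theorem is a converse, for a suitably sparse choice of the times.

**Theorem 4.1.** *Let $B$ be arbitrary, and let $\epsilon_k\in(0,2]$ satisfy $\sum_k\delta_B(\epsilon_k)<\infty$. Then there exist a nonexpansive mapping $T:l^2(B)\to l^2(B)$ with $T0=0$, a trajectory of* (1.2), *a constant $c>0$, and times $t_1\ge2$, $t_{k+1}\ge2t_k$, such that*

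$$\sqrt{t_k}\,\|Fx(t_k)\|\ge c\,\epsilon_k,\qquad k=1,2,\dots$$

The mapping will pass a pulse through a chain of finite blocks of coordinates. In the $k$-th block the pulse oscillates along a chord of the unit ball of length about $\epsilon_k$, and loses only a fraction of its norm comparable to $\delta_B(\epsilon_k)$, up to summable errors. We first prepare the shape of the pulse.

Let $f(t)=e^{-t/2}$ for $t\ge0$ and $f(t)=0$ for $t<0$. Let $\gamma$ be the standard Gaussian density. Write $\|\cdot\|_2$ for the $L^2$-norm on $\mathbb R$, and put $Dg=g(\cdot+\pi)-g$.

**Lemma 4.2.** *There is an absolute constant $\kappa>0$ with the following property. For each $\eta>0$ there are numbers $d_j>0$ and $\omega_j\in[0,1]$, $1\le j\le J$, such that*

$$P=\gamma*\Big(\frac1J\sum_jf^2(\cdot-d_j)\Big)^{1/2},\qquad Q=\gamma*\Big(\frac1J\sum_j\omega_jf^2(\cdot-d_j)\Big)^{1/2}$$

*satisfy $0\le Q\le P$, $\ \|P\|_2\ge1-\eta$, $\ \|DP\|_2\le\eta$ and $\|DQ\|_2\ge\kappa$.*

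*Proof.* Put $\omega(t)=(1+\cos t)/2$, $d_j=jK/J$ and $\omega_j=\omega(d_j)$. Let $\chi$ be the indicator of $[0,K]$. As $J\to\infty$, the two averages under the square roots converge in $L^1$ to $K^{-1}f^2*\chi$ and $K^{-1}f^2*(\omega\chi)$. These differ by $O(1/K)$ in $L^1$ from $K^{-1}\chi$ and $K^{-1}\chi g^2$, where

$$g(t)=\big((f^2*\omega)(t)\big)^{1/2}=\Big(\frac12+\frac{\cos t+\sin t}4\Big)^{1/2}.$$

We have $\|\sqrt U-\sqrt V\|_2^2\le\|U-V\|_{L^1}$ for $U,V\ge0$. Also, for a fixed bounded function $h$, the norm $\|\gamma*(\chi h)-\chi(\gamma*h)\|_2$ is bounded independently of $K$. Thus, for $J$ large enough depending on $K$,

$$\|P-K^{-1/2}\chi\|_2+\|Q-K^{-1/2}\chi(\gamma*g)\|_2=O(K^{-1/2}).$$

As $K\to\infty$, it follows that $\|P\|_2\to1$ and $\|DP\|_2\to0$, while $\|DQ\|_2^2$ tends to the mean value of the periodic function $(\gamma*Dg)^2$. This mean is positive, because $Dg\ne0$ and the Fourier transform of $\gamma$ has no zeros. Take $\kappa$ to be half its square root. ∎

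*Proof of Theorem 4.1.* Dividing all $\epsilon_k$ by $8$, we may assume that $\delta_k:=\delta_B(\epsilon_k)\le1/8$. Put $\eta_k=\min\{2^{-k-3},\kappa\epsilon_k/8\}$.

*Step 1. The mapping.* We describe the $k$-th block, omitting the index $k$ where possible. Take $J,d_j,\omega_j$ from Lemma 4.2 with $\eta=\eta_k$. By the definition of $\delta_B$, there are $a,b\in B$ with

$$\|a\pm b\|\le1,\qquad\|b\|\ge\epsilon_k/2,\qquad\|a\|\ge1-\delta_k-\eta_k .$$

By convexity,

$$\|\xi_1a+\xi_2b\|\le\max\{|\xi_1|,|\xi_2|\},\qquad\xi_1,\xi_2\in\mathbb R. \tag{4.2}$$

A parameter $\mu=\mu_k\in(0,1)$ will be chosen later. The block consists of the following coordinates:

- one scalar coordinate $u$;
- $J$ *short lines* of scalar coordinates, the $j$-th of length $\lceil d_j/\mu\rceil$, with last coordinate $w_j$;
- one *long line* of $N=\lceil\mu^{-2}\rceil$ coordinates with values in $B$, with last coordinate $y_k$.

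With $y_0=0$, the coordinates of $Tx$ in this block are defined as follows:

- in place of $u$ stands $\big((1-\mu)u^2+\|y_{k-1}\|^2\big)^{1/2}$;
- the first coordinate of each short line is $\sqrt{\mu/J}\,u$;
- the first coordinate of the long line is $\big(\sum_jw_j^2\big)^{1/2}a+\big(\sum_j\omega_jw_j^2\big)^{1/2}b$;
- every other coordinate of a line equals the preceding coordinate of $x$ in that line.

Let $\Delta$ denote differences between two points. The first three rules contribute to $\|\Delta(Tx)\|^2$ at most

$$(1-\mu)|\Delta u|^2+\|\Delta y_{k-1}\|^2,\qquad\mu|\Delta u|^2,\qquad\sum_j|\Delta w_j|^2,$$

respectively, the last by (4.2). Hence, if $I_k$ is the set of coordinates in the first $k$ blocks,

$$\sum_{\nu\in I_k}\|\Delta(Tx)_\nu\|^2\le\sum_{\nu\in I_k}\|\Delta x_\nu\|^2-\|\Delta y_k\|^2. \tag{4.3}$$

So $T0=0$, and $T$ is nonexpansive on the $l^2$-sum of all the coordinates. We identify the scalars with a line in $B$. Composing $T$ with a norm-one projection onto this line in each scalar coordinate extends it to all of $l^2(B)$.

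Let $x_0$ have $u=1$ in the first block and all other coordinates zero. The motion in the first $k$ blocks does not depend on later blocks. We may therefore choose $\mu_1,\mu_2,\dots$ successively. In Steps 2 and 3, the earlier parameters are fixed and $\mu=\mu_k\to0$.

*Step 2. The coordinate $u$.* We claim that

$$u(\cdot/\mu)\to A_kf\quad\text{in }L^2(0,\infty), \tag{4.4}$$

where $A_1=1$, and where for $k\ge2$, with $s(t)=\|y_{k-1}(t)\|$,

$$A_k\ge\|s\|_2-\|s\|_\infty. \tag{4.5}$$

For $k=1$ this is clear from $u(t)=\exp(-(1-\sqrt{1-\mu})t)$. Let $k\ge2$. By Step 3 for the preceding block, $s\in L^2\cap L^\infty$. We have $u(0)=0$, $u\ge0$ and $u'+u=((1-\mu)u^2+s^2)^{1/2}$. Therefore

$$(u^2)'=s^2-\mu u^2-(u')^2,\qquad u'\ge-(1-\sqrt{1-\mu})\,u. \tag{4.6}$$

In particular, $u\in L^2$ and $u\le\|s\|_2$.

The solution $u^0$ for $\mu=0$ satisfies $0\le(u^0)'\le s$, and so increases to a finite limit $A_k$. Integrating the identity in (4.6) gives $A_k^2\ge\|s\|_2^2-\|s\|_\infty A_k$, which implies (4.5).

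Fix $L>0$. As $\mu\to0$, we have $u\to u^0$ uniformly on $[0,L]$. By (4.6),

$$\liminf_{\mu\to0}u(t/\mu)\ge u^0(L)f(t)\quad(t>0),\qquad\limsup_{\mu\to0}\ \mu\int_0^\infty u^2\,dt\le u^0(L)^2+\int_L^\infty s^2\,dt .$$

Let $L\to\infty$. Since $\|f\|_2=1$, expanding $\|u(\cdot/\mu)-A_kf\|_2^2$ and applying Fatou's lemma to the cross term proves (4.4).

*Step 3. The lines.* Extend all functions by zero to $t<0$. The rescaling $\hat g(t)=\mu^{-1/2}g(t/\mu)$ preserves the $L^2$-norm.

Each coordinate of a line solves $z'=-z+\text{(input)}$ with $z(0)=0$. Hence a line of length $n$ convolves its input with the law of a sum $S_n$ of $n$ independent standard exponential variables. After rescaling, this becomes the law of $\mu S_n$.

For the $j$-th short line, $\mu S_n\to d_j$ in probability. For the long line, $\mu(S_N-N)$ converges in law to $\gamma$, by the central limit theorem. Convergence in law implies strong convergence of the convolution operators on $L^2$, by Plancherel's theorem. Thus (4.4) gives $\hat w_j\to A_kJ^{-1/2}f(\cdot-d_j)$ in $L^2$.

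The two square roots feeding the long line are positively homogeneous Lipschitz functions of $(w_j)$. Consequently,

$$\hat y_k(\cdot+\mu N)\to A_k(Pa+Qb)\quad\text{in }L^2(\mathbb R;B). \tag{4.7}$$

Moreover, $\sup_t\|y_k(t)\|\le\sqrt\mu\,\sup_tu(t)\to0$.

*Step 4. The choice of $\mu_k$.* Suppose that $A_k>0$. Since $0\le Q\le P$, inequality (4.2) gives

$$\|Pa+Qb\|\ge2P\|a\|-\|Pa-Qb\|\ge(2\|a\|-1)P .$$

Together with Lemma 4.2, this yields

$$\|Pa+Qb\|_2\ge1-2\delta_k-3\eta_k,\qquad\|D(Pa+Qb)\|_2\ge\frac{\kappa\epsilon_k}2-\eta_k\ge\frac{3\kappa\epsilon_k}8 .$$

Put $t_k=N/2$ and $h=\pi/\mu$. In the time variable of (4.7), the instant $t_k$ corresponds to $-\mu N/2\to-\infty$. By (4.5) and (4.7), we can choose $\mu_k$ so small that $t_k\ge2t_{k-1}$ (with $t_0=1$) and

$$A_{k+1}\ge(1-2\delta_k-4\eta_k)A_k,\qquad\int_{t_k}^\infty\|y_k(t+h)-y_k(t)\|^2dt\ge\Big(\frac{\kappa\epsilon_kA_k}4\Big)^2. \tag{4.8}$$

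The numbers $2\delta_k+4\eta_k$ are summable and at most $1/2$. Hence $A:=\inf_kA_k>0$.

*Step 5. The clearance functional.* Put $\Delta x(t)=x(t+h)-x(t)$. Each coordinate satisfies $(\Delta x_\nu)'=\Delta(Tx)_\nu-\Delta x_\nu$. Therefore, almost everywhere,

$$\frac d{dt}\|\Delta x_\nu\|^2\le2\|\Delta x_\nu\|\big(\|\Delta(Tx)_\nu\|-\|\Delta x_\nu\|\big)\le\|\Delta(Tx)_\nu\|^2-\|\Delta x_\nu\|^2 .$$

Sum over $\nu\in I_k$, use (4.3), and integrate over $[t_k,\infty)$. By (4.8), $\|\Delta x(t_k)\|\ge\kappa\epsilon_kA/4$. On the other hand, $\|x'(t)\|=\|Fx(t)\|$ is nonincreasing, so

$$\|\Delta x(t_k)\|\le h\|Fx(t_k)\|\le\pi\sqrt{2t_k}\,\|Fx(t_k)\|.$$

The theorem follows with $c=\kappa A/(4\sqrt2\,\pi)$. ∎

**Theorem 4.3.** *Consider all trajectories of* (1.2) *for all nonexpansive mappings $T:l^2(B)\to l^2(B)$ having a fixed point. Then the following assertions hold:*

(i) *$B$ is uniformly convex if and only if $\sqrt t\,\|Fx(t)\|\to0$ on every such trajectory;*

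(ii) *for $2\le q<\infty$, one has $\inf_{0<\epsilon\le2}\delta_B(\epsilon)/\epsilon^q>0$ if and only if $\int_0^\infty t^{q/2-1}\|Fx(t)\|^q\,dt<\infty$ on every such trajectory.*

*Proof.* The "only if" parts follow from Theorem 3.1 and (4.1).

If $\delta_B(\epsilon)=0$ for some $\epsilon>0$, apply Theorem 4.1 with $\epsilon_k=\epsilon$. This proves (i).

If the infimum in (ii) is zero, choose $\theta_j\in(0,2]$ with $\delta_B(\theta_j)\le2^{-j}\theta_j^q$. Form $(\epsilon_k)$ by repeating each $\theta_j$ exactly $\lceil\theta_j^{-q}\rceil$ times. Then $\sum\delta_B(\epsilon_k)<\infty$ and $\sum\epsilon_k^q=\infty$. For the trajectory of Theorem 4.1, the integral over $[t_k/2,t_k]$ is at least a fixed multiple of $\epsilon_k^q$. These intervals do not overlap, so the whole integral diverges. ∎

**Remark 4.4.** If $B$ is a plane with a polygonal norm, then $l^2(B)$ is isomorphic to a Hilbert space, yet the rate $o(1/\sqrt t)$ fails in it. Such an example must be nonlinear. Indeed, for a linear contraction of a reflexive space, $\|Fe^{-tF}\|=O(t^{-1/2})$, and hence $\|F^2e^{-tF}\|=O(t^{-1})$. The sum of the kernel and the range of $F$ is dense by the mean ergodic theorem, so $\sqrt t\,Fe^{-tF}\to0$ strongly.

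## 5. Proximal Iterations for Equations with Accretive Operators

Let $A:B\to2^B$ be $m$-accretive, so that the resolvents $J_\lambda=(I+\lambda A)^{-1}$, $\lambda>0$, are nonexpansive and defined on all of $B$. Assume that $0\in Ax^*$. For $x_0\in B$ and $\lambda_n>0$, put

$$x_n=J_{\lambda_n}x_{n-1},\qquad v_n=\frac{x_{n-1}-x_n}{\lambda_n}\in Ax_n,\qquad\sigma_n=\Big(\sum_{k=1}^n\lambda_k^2\Big)^{1/2}.$$

As before, $r_n=\|x_n-x^*\|$, $R>0$ and $R\ge r_0$. Both $r_n$ and $\|v_n\|$ are nonincreasing. For the latter, use $x_n=J_{\lambda_{n+1}}(x_n+\lambda_{n+1}v_n)$.

In Hilbert spaces, Brézis and Lions [5] proved the bound $\|v_n\|\le r_0/\sigma_n$, and weak convergence when $\sum\lambda_n^2=\infty$. In uniformly convex spaces, applying the modulus at each step leads to stronger conditions, such as $\inf\lambda_n>0$, or $\sum\lambda_n^q=\infty$ when $\delta_B(\epsilon)\ge c\epsilon^q$ (cf. [16]). We show that the exponent $2$ suffices whatever the modulus is.

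**Theorem 5.1.** *The following assertions hold:*

(i) *in every Banach space and for every $n\ge1$,*

$$\|v_n\|\le\frac{2r_0}{\sigma_n},\qquad R\,\delta_B\Big(\frac{\sigma_n\|v_n\|}{8R}\Big)\le r_0-r_n;$$

(ii) *if $B$ is uniformly convex and $\sum\lambda_n^2=\infty$, then $\sigma_n\|v_n\|\to0$;*

(iii) *if, in addition, the norm of $B$ is Fréchet differentiable, then $x_n$ converges weakly to a zero of $A$.*

*Proof.* Let $x^*=0$, and now put $s_n=\lambda_1+\dots+\lambda_n$. For $1\le m<n$, let $\theta=\lambda_n/(\lambda_m+\lambda_n)$ and $\mu=\theta\lambda_m=(1-\theta)\lambda_n$. Then

$$x_m=J_\mu\big(\theta x_{m-1}+(1-\theta)x_m\big),\qquad x_n=J_\mu\big(\theta x_n+(1-\theta)x_{n-1}\big). \tag{5.1}$$

These identities underlie Kobayashi's recursion for distances [11]. In place of (2.4), define

$$c_{mn}=\theta c_{m-1,n}+(1-\theta)c_{m,n-1},\qquad z_{mn}=J_\mu\big(\theta z_{m-1,n}+(1-\theta)z_{m,n-1}\big),$$

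with $c_{mm}=0$, $z_{mm}=x_m$ for $m\ge0$, and $c_{0n}=1$, $z_{0n}=0$ for $n\ge1$. By (5.1) and nonexpansiveness of $J_\mu$, induction on $m+n$ gives (2.5). Therefore (2.6) holds whenever $c_{mn}\le1/2$.

To estimate $c_{mn}$, put $\varphi_n(\xi)=\prod_{k=1}^n(1-\mathrm i\lambda_k\xi)^{-1}$. Since $\varphi_{k-1}=(1-\mathrm i\lambda_k\xi)\varphi_k$, the products $\bar\varphi_m\varphi_n$ satisfy the same recursion as $c_{mn}$. For $n\ge1$, $\varphi_n$ is the characteristic function of a positive random variable. Dirichlet's integral supplies the boundary values, and we obtain

$$c_{mn}=\frac2\pi\int_0^\infty\operatorname{Im}(\bar\varphi_m\varphi_n)\frac{d\xi}\xi .$$

For $\xi>0$ we have

$$|\varphi_m|^2\le\frac1{1+\sigma_m^2\xi^2},\qquad|\operatorname{Im}(\bar\varphi_m\varphi_n)|\le|\varphi_m|^2(s_n-s_m)\xi,\qquad\operatorname{Im}(\bar\varphi_{n-1}\varphi_n)=|\varphi_n|^2\lambda_n\xi .$$

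Consequently, for $1\le m\le n$,

$$c_{mn}\le\frac{s_n-s_m}{\sigma_m},\qquad c_{n-1,n}\le\frac{\lambda_n}{\sigma_n}. \tag{5.2}$$

Suppose that $a,b\ge0$ and $\|x_0-x_j\|\le a+bs_j$ for $j\le n$. The array $s_n-s_m$ also satisfies the recursion for $c_{mn}$. So (5.1) and induction give $\|x_m-x_l\|\le ac_{ml}+b(s_l-s_m)$ for $m\le l\le n$. In particular,

$$\|v_n\|\le\frac a{\sigma_n}+b. \tag{5.3}$$

The choice $a=2r_0$, $b=0$ proves the first inequality in (i).

For the second, write $\sigma=\sigma_n$ and use the word *admissible* as in Section 2. Since $x_k=J_{\lambda_k/2}\big((x_{k-1}+x_k)/2\big)$, the midpoint of $x_{k-1}$ and $x_k$ has norm at least $r_k$. By (1.1), $\lambda_k\|v_k\|$ is admissible for every $k\le n$. This settles the case in which some $\lambda_k$ with $k\le n$ is at least $\sigma/8$.

Otherwise there is $m<n$ with $|\sigma_m^2-\sigma^2/2|\le\sigma^2/128$. With $H=0.35\sigma$, both $\sigma_m$ and $(\sigma^2-\sigma_m^2)^{1/2}$ are at least $2H$, and the first $n$ steps are smaller than $H/2$. Let $d$ be the largest $\|x_i-x_j\|$ with $m\le i\le j\le n$ and $s_j-s_i\le H$. It is admissible by (5.2) and (2.6). The subdivision used in the proof of Theorem 2.1 gives

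$$\|x_m-x_j\|\le d+\frac{2d}H(s_j-s_m),\qquad m\le j\le n .$$

Applying (5.3) to the iterations started at $x_m$, we find $\|v_n\|\le5d/(2H)\le8d/\sigma$. This proves (i).

To obtain (ii), apply (i) starting from $x_m$:

$$R\,\delta_B\Big(\frac{(\sigma_n^2-\sigma_m^2)^{1/2}\|v_n\|}{8R}\Big)\le r_m-\lim_{k\to\infty}r_k .$$

Let first $n\to\infty$, and then $m\to\infty$.

Assertion (iii) now follows in the usual way. We have $\|x_n-J_1x_n\|\le\|v_n\|\to0$. By Browder's demiclosedness principle [6], every weak accumulation point of the bounded sequence $x_n$ is a fixed point of $J_1$, that is, a zero of $A$.

We also use the following result of Reich [16]. In a uniformly convex space with Fréchet differentiable norm, let $x_n=T_nx_{n-1}$, where the $T_n$ are nonexpansive and have common fixed points $f_1,f_2$. Then $\lim_n\langle\psi,x_n\rangle$ exists, where $\psi$ is the value of the normalized duality mapping at $f_1-f_2$. For two weak accumulation points $f_1,f_2$, this gives $\|f_1-f_2\|^2=\langle\psi,f_1-f_2\rangle=0$. ∎

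**Remark 5.2.** As in [5], the condition $\sum\lambda_n^2=\infty$ in (iii) cannot be weakened. If $A$ is the rotation of the Euclidean plane through a right angle, then $\|x_n\|^2=\|x_0\|^2\prod_{k\le n}(1+\lambda_k^2)^{-1}$.

## References

1. Ya. I. Alber and J.-C. Yao, On the projection dynamical systems in Banach spaces, *Taiwanese J. Math.*, **11** (2007), 819-847.

2. J. Baillon and R. E. Bruck, The rate of asymptotic regularity is $O(1/\sqrt n)$, in: *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, (A. Kartsatos, Ed.), Marcel Dekker, New York, 1996, 51-81.

3. R. I. Boţ and E. R. Csetnek, A dynamical system associated with the fixed points set of a nonexpansive operator, *J. Dynam. Differential Equations*, **29** (2017), 155-168.

4. M. Bravo and R. Cominetti, Sharp convergence rates for averaged nonexpansive maps, *Israel J. Math.*, **227** (2018), 163-188.

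5. H. Brézis and P.-L. Lions, Produits infinis de résolvantes, *Israel J. Math.*, **29** (1978), 329-345.

6. F. E. Browder, Semicontractive and semiaccretive nonlinear mappings in Banach spaces, *Bull. Amer. Math. Soc.*, **74** (1968), 660-665.

7. R. Cominetti, J. A. Soto and J. Vaisman, On the rate of convergence of Krasnosel'skii-Mann iterations and their connection with sums of Bernoullis, *Israel J. Math.*, **199** (2014), 757-772.

8. D. Davis and W. Yin, Convergence rate analysis of several splitting schemes, in: *Splitting Methods in Communication, Imaging, Science, and Engineering*, Springer, 2016, 115-163.

9. A. Freund and N. Pischke, Effective rates for continuous-time quasi-Fejér monotone dynamical systems, Preprint, arXiv:2603.23708, 2026.

10. C. W. Groetsch, A note on segmenting Mann iterates, *J. Math. Anal. Appl.*, **40** (1972), 369-372.

11. Y. Kobayashi, Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups, *J. Math. Soc. Japan*, **27** (1975), 640-665.

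12. U. Kohlenbach, Uniform asymptotic regularity for Mann iterates, *J. Math. Anal. Appl.*, **279** (2003), 531-544.

13. J. Lee, S. Woo and E. K. Ryu, M-duality in fixed-point problems for general normed spaces, Preprint, arXiv:2609.08151, 2026.

14. J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II: Function Spaces*, Springer, Berlin, 1979.

15. T. Martínez, J. L. Torrea and Q. Xu, Vector-valued Littlewood-Paley-Stein theory for semigroups, *Adv. Math.*, **203** (2006), 430-475.

16. S. Reich, Weak convergence theorems for nonexpansive mappings in Banach spaces, *J. Math. Anal. Appl.*, **67** (1979), 274-276.
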